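\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}

\title{A Short Proof of the Stability of Block Sparse Recovery\\ via Zero-point Attracting Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the recovery of block sparse signals from noisy linear measurements. Liu, Jin and Gu bounded the error of the local minimizer of the cost function used in block zero-point attracting projection (BZAP). We derive their bound from one comparison of costs and one triangle inequality, with no case distinction and no auxiliary optimization problem. The shorter argument also gives a stronger bound, which can be smaller by a factor of order $\sqrt N$ for signals with $N$ blocks. Finally, an example shows that the coefficient $2\sqrt N$ is asymptotically optimal.
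\end{abstract}

\section{Introduction}

In compressed sensing, a sparse vector is reconstructed from fewer linear measurements than it has entries \cite{Donoho}, \cite{CRT}. In the block sparse model \cite{EM}, \cite{EKB}, the unknown $\xb\in\mathbb{R}^n$ consists of $N$ blocks of length $D$, and only a few of them are non-zero. One observes
\begin{equation}\label{model}
\y=\A\xb+\bv,
\end{equation}
where $\A\in\mathbb{R}^{m\times n}$ is known and $\bv$ is noise.

Zero-point attracting projection (ZAP) \cite{JGM} minimizes a continuous substitute for the $l_0$ norm over the solutions of $\A\x=\y$. Liu, Jin and Gu \cite{LJG} introduced its block version, BZAP. Their Theorem~1 states that if $\A$ has full column rank on the block support $T$ of $\xb$, then the minimizer $\xh$ of the BZAP cost in an explicit neighborhood of $\xb$ obeys
\begin{equation}\label{old}
\|\xh-\xb\|\le 2\sqrt N\,\bigl(1+\|\A_T^\dagger\A_{T^c}\|\bigr)\|\A^\dagger\bv\|+\|\A_T^\dagger\bv\|.
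\end{equation}
Their proof distinguishes large noise from small noise. In the second case it passes through two auxiliary constrained minimization problems.

Related results have been obtained in other settings. The analysis in \cite{WGC} treats ZAP with the convex $l_1$ cost, while \cite{CG} and \cite{LJG2} treat non-convex costs under null space conditions. That first-order growth of a cost leads to an error linear in the noise is a general principle; see \cite{GHS} and \cite{FNT}. To our knowledge, however, the proof in \cite{LJG} is the only previous proof of (\ref{old}).

Here we simplify that proof. We keep three of its ingredients: the comparison vector $\A^\dagger\bv$, linear bounds on the penalty, and the elimination of the support by $\A_T^\dagger$. The simplification rests on two observations. First, $\xb+\A^\dagger\bv$ is the solution nearest to $\xb$, so it lies in the neighborhood whenever any solution does. Second, the cost controls the sum of the block norms off the support, and this sum bounds the whole error directly.

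Section 2 recalls the cost function, and Section 3 contains the theorem and its proof. Section 4 tests the bound on two examples, which the proof does not use. Section 5 concludes.

\textbf{Notation.} The $k$th block of a vector $\x$ is $\x_k$, and $\A_k$ is the corresponding block of columns of $\A$. A set used as a subscript selects all the blocks it indexes. We put $T=\{k:\xb_k\ne\mathbf 0\}$, $T^c=\{1,\dots,N\}\setminus T$ and $K=|T|$. Vectors carry the Euclidean norm and matrices the induced operator norm. The transpose of $\A$ is $\A^*$, and its Moore--Penrose inverse is $\A^\dagger$. We use two standard facts \cite{BG}: if the system $\A\mathbf z=\bv$ is solvable, then $\A^\dagger\bv$ is its solution of least norm; and if $\A_T$ has full column rank, then $\A_T^\dagger\A_T=\mathbf I$.

\section{The Block ZAP Cost Function}

Given $\alpha>0$, BZAP replaces the number of non-zero blocks by
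\begin{equation}\label{cost}
J(\x)=\sum_{k=1}^N F_\alpha(\|\x_k\|),\qquad
F_\alpha(w)=\begin{cases}2\alpha w-\alpha^2w^2,&0\le w\le 1/\alpha,\\ 1,&w>1/\alpha.\end{cases}
\end{equation}
Up to scaling, $F_\alpha$ is the minimax concave penalty \cite{Zhang}. The algorithm alternates gradient steps for $J$ with projections onto the solution space
\[
L=\{\x\in\mathbb{R}^n:\A\x=\y\}.
\]
As in \cite{LJG}, the result below concerns the minimizer of $J$ and makes no claim about the iterates.

With $s=\min(1,\alpha w)\in[0,1]$ we have $F_\alpha(w)=s(2-s)=1-(1-s)^2$, so
\begin{equation}\label{scalar}
\min(1,\alpha w)\le F_\alpha(w)\le\min(1,2\alpha w),\qquad w\ge0.
\end{equation}
The proof uses no other property of the penalty.

\section{Stability of the Local Minimizer}

The setting is that of \cite{LJG}. Assume that $\|\xb_k\|>1/\alpha$ for all $k\in T$, and let $B(\xb,d)$ be the closed ball with center $\xb$ and radius
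\[
d=\min\Bigl\{1/\alpha,\ \min_{k\in T}\bigl(\|\xb_k\|-1/\alpha\bigr)\Bigr\}.
\]
Define $\mu=\max_{k\in T^c}\|\A_T^\dagger\A_k\|$, with $\mu=0$ if $T^c$ is empty. Each $\A_T^\dagger\A_k$ is a submatrix of $\A_T^\dagger\A_{T^c}$, so $\mu\le\|\A_T^\dagger\A_{T^c}\|$.

\begin{theorem}\label{main}
If $\A_T$ has full column rank, then every minimizer $\xh$ of $J$ on $L\cap B(\xb,d)$ satisfies
\begin{equation}\label{new}
\|\xh-\xb\|\le 2\sqrt{N-K}\,(1+\mu)\|\A^\dagger\bv\|+\|\A_T^\dagger\bv\|.
\end{equation}
In particular, (\ref{old}) holds.
\end{theorem}

\begin{proof}
Put $\h=\xh-\xb$, $\bu=\A^\dagger\bv$ and $S=\sum_{k\in T^c}\|\h_k\|$. Since $\A\h=\bv$ and $\bu$ is the least-norm solution of this system, $\|\bu\|\le\|\h\|\le d$. Hence $\xb+\bu\in L\cap B(\xb,d)$.

By the choice of $d$, the blocks of $\xh$ have norm at least $1/\alpha$ on $T$ and at most $1/\alpha$ on $T^c$. So (\ref{scalar}) and minimality give
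\[
K+\alpha S\le J(\xh)\le J(\xb+\bu)\le K+2\alpha\sum_{k\in T^c}\|\bu_k\|,
\]
and $S\le2\sqrt{N-K}\,\|\bu\|$ by the Cauchy--Schwarz inequality.

Multiplying $\A\h=\bv$ by $\A_T^\dagger$ gives $\h_T=\A_T^\dagger\bv-\sum_{k\in T^c}\A_T^\dagger\A_k\h_k$. Therefore
\[
\|\h\|\le\|\h_T\|+S\le\|\A_T^\dagger\bv\|+(1+\mu)S,
\]
which is at most the right side of (\ref{new}).
\end{proof}

We now remark on the differences from the original argument.

\emph{The case distinction}: In \cite{LJG} the cases $\|\A^\dagger\bv\|\ge d$ and $\|\A^\dagger\bv\|<d$ are treated separately. The existence of $\xh$ already forces $\|\A^\dagger\bv\|\le d$, and this is all the comparison requires.

\emph{The auxiliary problems}: The original proof describes $J$ throughout the ball, rewrites its minimization as a problem on $T^c$, and bounds that problem by a constrained $l_{2,1}$ problem \cite[(17)--(24)]{LJG}. Here $J$ is estimated only at two points, from below at one and from above at the other. Minimizers on the boundary of the ball need no separate attention.

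\emph{The constant}: In \cite{LJG} the estimate on $S$ is weakened to an estimate on $\|\h_{T^c}\|$ before it is used. Omitting this step is what replaces $\|\A_T^\dagger\A_{T^c}\|$ by $\mu$. Testing $\A_T^\dagger$ against one column or block at a time is familiar from Tropp's exact recovery condition \cite{Tropp} and its block version \cite{EKB}.

\section{Examples}

\subsection{The gap between the two bounds}

Let $\A=[\mathbf I,\dots,\mathbf I]$ consist of $N$ identity matrices of size $D$, and let $T=\{1\}$. Then
\[
\mu=1,\quad \|\A_T^\dagger\A_{T^c}\|=\sqrt{N-1},\quad
\|\A^\dagger\bv\|=\frac{\|\bv\|}{\sqrt N},\quad \|\A_T^\dagger\bv\|=\|\bv\|
\]
for $N\ge2$. The right side of (\ref{old}) equals $(3+2\sqrt{N-1})\|\bv\|$, whereas that of (\ref{new}) is at most $5\|\bv\|$.

\subsection{Optimality of the coefficient $2\sqrt N$}

Take any $D\ge1$ and $N\ge4$, and set $\alpha=1$, $M=N-2$ and $c=1/(2M-1)$. Let $\e^{(k)}\in\mathbb{R}^n$ be a unit vector supported on block $k$, and put
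\[
\xb=2\e^{(1)},\qquad \ba=\e^{(2)},\qquad \bb=c\,(\e^{(3)}+\dots+\e^{(N)}).
\]
Thus $T=\{1\}$ and $d=1$. Let the rows of $\A$ be an orthonormal basis of $(\ba-\bb)^\perp$, and let $\bv=\A\ba=\A\bb$.

The projector $\A^*\A$ fixes every vector supported on the first block. Hence $\A_T^*\A_T=\mathbf I$ and $\A_T^*\A_{T^c}=\mathbf 0$. It follows that $\A_T$ has full column rank, $\A_T^\dagger\A_{T^c}=\mathbf 0$ and $\A_T^\dagger\bv=\mathbf 0$. So (\ref{old}) reads $\|\xh-\xb\|\le2\sqrt N\|\A^\dagger\bv\|$.

The solution space is the line of points $\xb+(1-t)\ba+t\bb$, $t\in\mathbb{R}$. On it $J=1+g(t)$, where
\[
g(t)=F_1(|1-t|)+MF_1(c|t|),\qquad g(0)=1,\qquad g(1)=1+(M-1)c^2>1.
\]
For $t<0$ the first term of $g$ is $1$ and the second is positive. On $[0,1]$ the function $g$ is concave, so $g(t)\ge(1-t)g(0)+tg(1)$. For $t>1$ we have $g(t)\ge MF_1(c)=g(1)$. Thus $g(t)>1$ for all $t\ne0$, and the unique minimizer is $\xh=\xb+\ba$, which lies in $B(\xb,1)$. Since $0<\|\A^\dagger\bv\|\le\|\bb\|=c\sqrt M$,
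\[
\frac{\|\xh-\xb\|}{\|\A^\dagger\bv\|}\ge\frac{1}{c\sqrt M}=2\sqrt{N-2}-\frac1{\sqrt{N-2}}.
\]
Letting $N\to\infty$ shows that the factor $2$ cannot be replaced by a smaller absolute constant in either (\ref{old}) or (\ref{new}).

\section{Conclusion}

The stability theorem for BZAP follows from comparing the cost of the minimizer with that of the solution nearest to the signal, and then applying the triangle inequality block by block. Under the original hypotheses, this argument replaces $N$ by $N-K$ and $\|\A_T^\dagger\A_{T^c}\|$ by the largest norm of one of its column blocks. The coefficient $2\sqrt N$ is asymptotically optimal for every block length.

\begin{thebibliography}{99}

\bibitem{Donoho}
D.~L.~Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp.~1289--1306, 2006.

\bibitem{CRT}
E.~J.~Cand\`es, J.~Romberg, and T.~Tao, ``Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~2, pp.~489--509, 2006.

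\bibitem{EM}
Y.~C.~Eldar and M.~Mishali, ``Robust recovery of signals from a structured union of subspaces,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, pp.~5302--5316, 2009.

\bibitem{EKB}
Y.~C.~Eldar, P.~Kuppinger, and H.~B\"olcskei, ``Compressed sensing of block-sparse signals: uncertainty relations and efficient recovery,'' arXiv:0906.3173, 2009.

\bibitem{JGM}
J.~Jin, Y.~Gu, and S.~Mei, ``A stochastic gradient approach on compressive sensing signal reconstruction based on adaptive filtering framework,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~4, no.~2, pp.~409--420, 2010.

\bibitem{LJG}
J.~Liu, J.~Jin, and Y.~Gu, ``Efficient recovery of block sparse signals via zero-point attracting projection,'' arXiv:1203.1714, 2012.

\bibitem{WGC}
X.~Wang, Y.~Gu, and L.~Chen, ``Proof of convergence and performance analysis for sparse recovery via zero-point attracting projection,'' arXiv:1203.1538, 2012.

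\bibitem{CG}
L.~Chen and Y.~Gu, ``The convergence guarantees of a non-convex approach for sparse recovery,'' arXiv:1211.7089, 2012.

\bibitem{LJG2}
J.~Liu, J.~Jin, and Y.~Gu, ``Robustness of sparse recovery via $F$-minimization: a topological viewpoint,'' arXiv:1301.0093, 2013.

\bibitem{GHS}
M.~Grasmair, M.~Haltmeier, and O.~Scherzer, ``Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization,'' \emph{Comm. Pure Appl. Math.}, vol.~64, no.~2, pp.~161--182, 2011.

\bibitem{FNT}
J.~Fadili, T.~T.~A.~Nghia, and T.~T.~T.~Tran, ``Sharp, strong and unique minimizers for low complexity robust recovery,'' arXiv:2111.05444, 2021.

\bibitem{BG}
A.~Ben-Israel and T.~N.~E.~Greville, \emph{Generalized Inverses: Theory and Applications}, 2nd ed., Springer, 2003.

\bibitem{Zhang}
C.-H.~Zhang, ``Nearly unbiased variable selection under minimax concave penalty,'' \emph{Ann. Statist.}, vol.~38, no.~2, pp.~894--942, 2010.

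\bibitem{Tropp}
J.~A.~Tropp, ``Greed is good: algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, pp.~2231--2242, 2004.

\end{thebibliography}

\end{document}
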